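# SHARP TIME BOUNDS FOR THE CONTINUOUS PROXIMAL METHOD WITH THE BEST HESSIAN METRIC

Claude

*Autonomous unpublished manuscript*

UDC 519.853

We determine how much the continuous extra-proximal method can gain from a Hessian metric. For every continuous skew-symmetric function that is convex and Lipschitz in its second argument on a compact convex subset of an $n$-dimensional normed space, we construct a metric, depending on the function and on $\varepsilon$, in which the averaged predictor with a constant step reaches relative accuracy $\varepsilon$ in time $O(n\varepsilon^{-1}\ln\varepsilon^{-1})$. The same metric serves all problems obtained by adding convex terms and convex constraints. For constant steps and metrics with this property, the order is optimal in the worst case over functions and norms, whereas the optimal order for constant metrics is $n\varepsilon^{-2}$.

**Keywords:** equilibrium programming, extra-proximal method, variable metric, relative Lipschitz condition.

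Games, saddle-point problems, and variational inequalities can all be posed as equilibrium-programming problems. Proximal methods with prediction, which go back to Antipin [1], solve them without differentiating the objective function.

Budak [2] equipped the continuous method with a variable metric $G=\Psi''$, expecting an acceleration like that of Newton's method. His theorems establish convergence but exhibit no gain. The step is limited by a Lipschitz constant for the mixed differences of the objective function, and it tends to zero when no such constant is assumed. Moreover, Newton's method takes the minimized function itself as $\Psi$, and an equilibrium problem has no such potential. This raises a question: *does every equilibrium problem have a good Hessian metric, and how much can the best one gain?*

The metric should reflect the geometry of the problem rather than the location of its solution. The skew-symmetry and mixed-difference conditions of [2] survive when the feasible set is reduced or a convex function of the second argument is added. We therefore require one metric to serve all these modifications.

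For monotone variational inequalities, the methods of Nemirovski [3] and Nesterov [4] take $O(\varepsilon^{-2})$ steps for bounded operators and $O(\varepsilon^{-1})$ steps for Lipschitz operators. The closest work to ours is that of Cohen, Sidford, and Tian [5] and Stonyakin et al. [6], who obtain the faster order under a Lipschitz condition relative to a given convex function; see also [7]. This condition, like Sherman's area convexity [8], is either assumed or verified for special structures such as bilinear games. We show that, up to a prescribed additive error, it can be met for every problem in our class. The cost is a factor $n$ and a logarithm, and Section 2 shows that the continuous method with a constant step cannot avoid either in the worst case.

Our metric is built from the whole objective function. The results thus describe the power of space stretching and make no claim about oracle complexity, for which cutting-plane methods are faster in fixed dimension [9].

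The construction uses a determinant inequality related to the J-equation of Kähler geometry [10], Perron's method [11], and the self-concordance of logarithmic Laplace transforms [12]. Its central step compares the integrals of the upper envelopes of two families of densities, a quantity known from Shtarkov's work on coding [13]. The energy estimates follow [2, 3]. The averaging over vertices in Section 2 adapts the known obstruction to strong convexity in the maximum norm, discussed in [8].

## 1. Predictive Continuous Proximal Method with an Adapted Metric

**1.** Let $|\cdot|$ be the Euclidean norm in $E^n$, and let $\|\cdot\|$ be an arbitrary norm with dual $\|\cdot\|_*$. We write $\|x\|_G^2=\langle Gx,x\rangle$ and denote absolute constants by $C$.

Let $\Phi(v,w)$ be defined on $W\times W$, where $W$ is compact and convex. For a nonempty closed convex set $X\subseteq W$ and a continuous convex function $\varphi$ on $X$, we seek $v_*$ such that

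$$v_*\in X,\qquad \Phi(v_*,v_*)+\varphi(v_*)\leqslant\Phi(v_*,w)+\varphi(w)\quad\forall w\in X.\tag{1}$$

Given an approximation $\Phi_\delta$ of $\Phi$, the method of [2] with constant step $\gamma$ is

$$\begin{cases}
\dot v+v=\operatorname*{Argmin}\limits_{w\in X}\left\{\frac12\|w-v\|_{G(v)}^2+\gamma\big(\Phi_\delta(u,w)+\varphi(w)\big)\right\},\\[1mm]
u=\operatorname*{Argmin}\limits_{w\in X}\left\{\frac12\|w-v\|_{G(v)}^2+\gamma\big(\Phi_\delta(v,w)+\varphi(w)\big)\right\},\\[1mm]
v(0)=v_0\in X.
\end{cases}\tag{2}$$

The averages of $u$ and $v$ over $[0,t]$ are denoted by $\bar u(t)$ and $\bar v(t)$. The function $\Phi$ is *skew-symmetric* if

$$\Phi(v,v)-\Phi(v,w)-\Phi(w,v)+\Phi(w,w)\geqslant0\quad\forall v,w\in W.\tag{3}$$

Put $f(v,w)=\Phi(v,w)-\Phi(v,v)+\varphi(w)-\varphi(v)$, so that (3) gives $f(v,w)+f(w,v)\leqslant0$. We measure accuracy by the gap

$$\mathcal E(x)=\max_{w\in X}f(w,x),\qquad x\in X.$$

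Under the conditions below, $\mathcal E$ is continuous and nonnegative, and by Minty's lemma it vanishes exactly at the solutions of (1).

**Theorem 1.1.** *Suppose that:*

1. *$W\subset E^n$ is compact and convex, and $\|v-w\|\leqslant D$ for all $v,w\in W$;*
2. *$\Phi$ is continuous on $W\times W$, convex in $w$, satisfies (3), and*
$$|\Phi(v,w_1)-\Phi(v,w_2)|\leqslant B\|w_1-w_2\|\quad\forall v,w_1,w_2\in W;$$
3. *$0<\delta\leqslant BD/2$, and $\Phi_\delta$ is continuous, convex in $w$, and satisfies $|\Phi_\delta-\Phi|\leqslant\delta$ on $W\times W$.*

*Then there is a function $\Psi\in C^\infty(E^n)$, independent of $X,\varphi,v_0,\Phi_\delta$, such that $mI\leqslant\Psi''\leqslant MI$ for some $m,M>0$, and every trajectory of (2) with $G=\Psi''$ and $\gamma=1/12$ satisfies*

$$\mathcal E(\bar u(t))\leqslant\frac{CnBD}{t}\ln\frac{BD}{\delta}+6\delta\quad\forall t>0.\tag{4}$$

Trajectories exist for all $t\geqslant0$ and remain in $X$. Indeed, both minimizers in (2) depend continuously on $v$, and $v(t)$ is a weighted average of $v_0$ and the points $\dot v(s)+v(s)\in X$.

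**Proof.** Let $K=\{p:\|p\|_*\leqslant B\}$. For $v\in W$, choose a subgradient $F(v)$ at $v$ of the convex function $w\mapsto\min_{z\in W}\{\Phi(v,z)+B\|w-z\|\}$. Then

$$F(v)\in K,\qquad \Phi(v,w)-\Phi(v,v)\geqslant\langle F(v),w-v\rangle\quad\forall w\in W.\tag{5}$$

By (3), $F$ is monotone. The Debrunner–Flor theorem [14] states that, for every $x\in E^n$, a monotone subset of $E^n\times K$ remains monotone after some pair $(x,p)$ with $p\in K$ is adjoined. By Zorn's lemma, we may therefore extend $F$ to a monotone map $E^n\to K$. Set

$$d(v,\xi,\eta)=\langle F(v+\xi)-F(v),\eta\rangle,\qquad
\Theta(w,v)=\Psi(w)-\Psi(v)-\langle\Psi'(v),w-v\rangle.$$

We shall construct $\Psi$ so that

$$d(v,\xi,\eta)\leqslant\|\xi\|_{G(v)}^2+\|\eta\|_{G(v)}^2+\delta\quad\forall v,\xi\in E^n,\ \|\eta\|\leqslant D,\tag{6}$$

$$\Theta(w,v)\leqslant CnBD\ln(BD/\delta)\quad\forall v,w\in W.\tag{7}$$

Let us first deduce (4) from these bounds. Write $y=\dot v+v$, $G=G(v)$, and

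$$S=\|u-v\|_G^2+\|y-v\|_G^2+\|y-u\|_G^2,\qquad \Delta=f(v,y)-f(v,u)-f(u,y).$$

For $w\in X$, the optimality conditions in (2) give

$$\langle G(y-v),y-w\rangle\leqslant\gamma\big(f(u,w)-f(u,y)+2\delta\big),$$

$$\langle G(u-v),u-y\rangle\leqslant\gamma\big(f(v,y)-f(v,u)+2\delta\big).$$

Since $\frac{d}{dt}\Theta(w,v)=\langle G\dot v,v-w\rangle$, the left-hand sides sum to $\frac{d}{dt}\Theta(w,v)+S/2$. The function $\varphi$ cancels in $\Delta$, so (3) and (5) imply

$$\Delta\leqslant\langle F(y),y-v\rangle-\langle F(v),u-v\rangle-\langle F(u),y-u\rangle.\tag{8}$$

The right-hand side equals $d(v,y-v,y-v)+d(v,u-v,u-y)$, which is at most $2S+2\delta$ by (6). Using $f(u,w)\leqslant-f(w,u)$, we find

$$\frac{d}{dt}\Theta(w,v)+\frac S3+\frac1{12}f(w,u)\leqslant\frac\delta2.\tag{9}$$

Integration, convexity of $f(w,\cdot)$, and (7) yield (4).

The construction of $\Psi$ rests on two lemmas. In both, $A:E^n\to2K$ is a smooth map with bounded first and second derivatives such that $\langle A'(x)\xi,\xi\rangle>0$ for $\xi\ne0$. We denote by $\omega_r$ a smooth probability density supported in $\{|x|\leqslant r\}$.

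**Lemma 1.1.** *For every $\alpha>0$ there is a smooth convex function $\psi_0$, with $\psi_0'(E^n)\subseteq2K$ and bounded Hessian, such that $\psi=\psi_0+\alpha|x|^2/2$ satisfies*

$$0<\det\big(\psi''(x)+A'(x)/n\big)\leqslant3\det\psi''(x)\quad\forall x\in E^n.\tag{10}$$

**Proof.** (a) For a symmetric matrix $H>0$, put

$$N=\tfrac1nH^{-1/2}A'(x)H^{-1/2},\qquad Q(x,H)=\ln\det(I+N)=\ln\frac{\det(H+A'(x)/n)}{\det H}.$$

Since $\langle N\xi,\xi\rangle\geqslant0$, the matrix $I+N$ has positive determinant and all its singular values are at least 1. Thus $Q\geqslant0$, and the largest singular value is at most $e^Q$. In particular,

$$\langle A'(x)\xi,\xi\rangle\leqslant ne^{Q(x,H)}\langle H\xi,\xi\rangle.\tag{11}$$

Let $R=(I+N)^{-1}$, and let $Z$ be symmetric. The first and second derivatives of $Q(x,\cdot)$ in the direction $H^{1/2}ZH^{1/2}$ are

$$\operatorname{tr}\big((R-I)Z\big)\qquad\text{and}\qquad\operatorname{tr}(Z^2)-\operatorname{tr}(RZRZ).$$

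As $R$ is nonexpansive, the first is nonpositive for $Z\geqslant0$ and the second is nonnegative. Hence $Q$ is nonincreasing and convex in $H$. It is also Lipschitz in $x$, uniformly over $H\geqslant\alpha I$, because then $(H+A'(x)/n)^{-1}$ has operator norm at most $1/\alpha$.

(b) Fix $\lambda>0$ and let $b=\max_{p\in2K}|p|$. Let $\mathcal S$ be the class of convex functions $\chi$ on $E^n$ that are $2B$-Lipschitz in $\|\cdot\|$ and have the following property: whenever $q\in C^2$ and $\chi-q$ has a local maximum at $x$,

$$q''(x)>0,\qquad Q(x,q''(x))\leqslant\lambda\big(2b|x|-\chi(x)\big).\tag{12}$$

For $p\in\operatorname{int}(2K)$, the function $\langle p,x\rangle+\kappa\sqrt{1+|x|^2}-c$ belongs to $\mathcal S$ if $\kappa>0$ is small and $c$ is large. Indeed, the value of $Q$ at its Hessian is $O(\ln(2+|x|))$, while the right-hand side of (12) is at least $\lambda(b|x|+c-\kappa)$.

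By Alexandrov's theorem [15], a convex function has a second-order expansion almost everywhere. Applying (12) at these points and using $Q\geqslant0$, we see that every member of $\mathcal S$ is at most $2b|x|$. From now on, $\chi$ denotes the pointwise supremum of $\mathcal S$. It is finite, convex, and $2B$-Lipschitz.

We claim that $\chi\in\mathcal S$. Let $\chi-q$ have a local maximum at $x$. Adding $|\cdot-x|^4$ to $q$, we may assume that this maximum is strict on a small closed ball. Choose $\chi_k\in\mathcal S$ with $\chi_k(x)\to\chi(x)$. Maximizers $x_k$ of $\chi_k-q$ on the ball satisfy $x_k\to x$ and $\chi_k(x_k)\to\chi(x)$. By (11) and (12), the matrices $q''(x_k)$ are uniformly positive definite for large $k$. Thus (12) passes to the limit.

Testing with the Alexandrov Hessian plus $\kappa I$ and letting $\kappa\to0$, we obtain

$$Q(x,\chi''(x))\leqslant\lambda\big(2b|x|-\chi(x)\big)\quad\text{a.e.}\tag{13}$$

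Here $\chi''$ is locally uniformly positive definite by (11). The distributional Hessian of a convex function dominates its Alexandrov Hessian, so $\chi$ is strongly convex on every ball.

(c) The members of $\mathcal S$ exhibited in (b) show that the conjugate $\chi^*$ is finite on $\operatorname{int}(2K)$. Its subgradients are locally bounded there. Strong convexity of $\chi$ on balls then implies that $x(p)=(\chi^*)'(p)$ exists and is locally Lipschitz.

Let $x(\cdot)$ be differentiable at $p$, and write $x=x(p)$ and $P=x'(p)\geqslant0$. For $\kappa>0$, put $H=(P+\kappa I)^{-1}$. For small $\zeta$,

$$\chi^*(p+H\zeta)\leqslant\chi^*(p)+\langle x,H\zeta\rangle+\tfrac12\langle H\zeta,\zeta\rangle,$$

and Fenchel's inequality gives

$$\chi(x+\zeta)\geqslant q(x+\zeta):=\chi(x)+\langle p,\zeta\rangle+\tfrac12\langle H\zeta,\zeta\rangle.$$

Suppose that $Q(x,H)<\lambda(2b|x|-\chi(x))$. For small $\beta,r>0$, consider

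$$\tilde q(x+\zeta)=q(x+\zeta)+\beta(r^2/2-|\zeta|^2),\qquad|\zeta|\leqslant r.$$

This function has positive definite Hessian and gradient in $2K$, and it satisfies $Q(z,\tilde q'')<\lambda(2b|z|-\tilde q(z))$ throughout the ball. It lies below $\chi$ near the boundary. Replacing $\chi$ by $\max\{\chi,\tilde q\}$ in the ball therefore preserves convexity and the Lipschitz bound. It also preserves (12), since a function touching a maximum from above touches an active branch from above. The new member of $\mathcal S$ exceeds $\chi$ at $x$, a contradiction.

Consequently $Q(x,H)\geqslant\lambda(2b|x|-\chi(x))\geqslant-\lambda\chi(0)$. Letting $\kappa\to0$, we conclude that the locally Lipschitz map $Y(p)=p+A(x(p))/n$ satisfies

$$\det Y'(p)\geqslant e^{-\lambda\chi(0)}\quad\text{a.e. in }\operatorname{int}(2K).$$

This map is injective. Indeed, if $Y(p_1)=Y(p_2)$, pairing the difference with $x(p_1)-x(p_2)$ and using strict monotonicity of $A$ gives $x(p_1)=x(p_2)$, and then $p_1=p_2$. The image of $Y$ lies in $(1+1/n)\,2K$. The area formula [15] now yields

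$$e^{-\lambda\chi(0)}\leqslant(1+1/n)^n\leqslant e.$$

By (13), $Q(x,\chi''(x))\leqslant1+3\lambda b|x|$ almost everywhere.

(d) The properties in (a) and Jensen's inequality imply

$$Q\big(x,(\chi*\omega_r)''(x)+\alpha I\big)\leqslant1+3\lambda b(|x|+r)+c_1r\quad\forall x,$$

where $c_1$ is independent of $\lambda,r,x$. Fix $r$ with $1+c_1r\leqslant\ln3$. Along a sequence $\lambda\to0$, the functions $\chi-\chi(0)$ converge locally uniformly to a convex $2B$-Lipschitz function $\chi_0$, and the Hessians of their convolutions with $\omega_r$ converge pointwise. The function $\psi_0=\chi_0*\omega_r$ has all the required properties. The lemma is proved.

With this $\psi$ and any $h>0$, define

$$\Lambda_h(z)=\ln\int_{E^n}\exp\frac{\langle p,z\rangle-\psi^*(p)}h\,dp,\qquad
\rho_z(p)=\exp\left(\frac{\langle p,z\rangle-\psi^*(p)}h-\Lambda_h(z)\right).$$

We have $\alpha I\leqslant\psi''\leqslant\beta I$ for some $\beta$. Hence $\Lambda_h$ is smooth, and $\rho_z$ is a log-concave probability density with mean $h\Lambda_h'(z)$ and covariance $h^2\Lambda_h''(z)$.

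The Cramér–Rao and Brascamp–Lieb [16] inequalities place the covariance of a density $e^{-U}$ with $U''>0$ between $(\mathbf E\,U'')^{-1}$ and $\mathbf E\,[(U'')^{-1}]$. Also, $\int\nabla\rho_z=0$ shows that $x=(\psi^*)'(p)$ has mean $z$, while $p=\psi_0'(x)+\alpha x$. Therefore

$$\alpha I\leqslant h\Lambda_h''(z)\leqslant\beta I,\qquad h\Lambda_h'(z)\in2K+\alpha z.\tag{14}$$

Write $|\xi|_{z,h}^2=\langle\Lambda_h''(z)\xi,\xi\rangle$. A centered real log-concave random variable $Z$ satisfies $|\mathbf EZ^3|\leqslant2(\mathbf EZ^2)^{3/2}$ [12]. Applying this to the marginals of $\rho_z$ gives

$$|\Lambda_h'''(z)[\xi,\xi,\xi]|\leqslant2|\xi|_{z,h}^3.\tag{15}$$

Thus $\Lambda_h$ is self-concordant, and [17, Theorem 2.1.1] gives

$$|\xi|_{v,h}\leqslant\tfrac12\quad\Longrightarrow\quad|\eta|_{v+s\xi,h}\leqslant2|\eta|_{v,h}\quad\forall\eta,\ 0\leqslant s\leqslant1.\tag{16}$$

**Lemma 1.2.** *If $|\xi|_{v,h}\leqslant1/2$, then*

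$$|\langle A(v+\xi)-A(v),\eta\rangle|\leqslant66nh\,|\eta|_{v,h}\quad\forall\eta\in E^n.$$

**Proof.** The smooth strongly monotone maps $\psi'$ and $\psi'+A/n$ are diffeomorphisms of $E^n$. Hence so is

$$Y(p)=p+A(x)/n,\qquad x=(\psi^*)'(p),$$

and $0<\det Y'\leqslant3$ by (10).

For any $z$, the convex function $\psi^*-\langle\cdot,z\rangle$ has gradient $x-z$ at $p$. By monotonicity of $A$, it does not decrease when $p$ is replaced by $p+(A(x)-A(z))/n$. This means that

$$\rho_z\big(Y(p)-A(z)/n\big)\leqslant\rho_z(p)\quad\forall p,z.$$

Put $z_s=v+s\xi$, $0\leqslant s\leqslant1$. The substitution $q=Y(p)$ gives

$$\int\sup_s\rho_{z_s}\big(q-A(z_s)/n\big)\,dq\leqslant3\int\sup_s\rho_{z_s}(p)\,dp.\tag{17}$$

Since $\partial_s\rho_{z_s}(p)=\rho_{z_s}(p)\langle p/h-\Lambda_h'(z_s),\xi\rangle$, inequality (16) implies

$$\int\sup_s\rho_{z_s}\,dp\leqslant1+\int_0^1\!\!\int|\partial_s\rho_{z_s}|\,dp\,ds\leqslant1+\int_0^1|\xi|_{z_s,h}\,ds\leqslant2.$$

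The left-hand side of (17) is therefore at most 6.

Let $\eta\ne0$ and $\sigma=2h|\eta|_{v,h}$. Under the density $\rho_{z_s}(q-A(z_s)/n)$, the variable $\langle q,\eta\rangle$ has variance at most $\sigma^2$ and mean

$$a(s)=\langle h\Lambda_h'(z_s)+A(z_s)/n,\eta\rangle.$$

By Chebyshev's inequality, this density gives mass at least $3/4$ to the slab $|\langle q,\eta\rangle-a(s)|<2\sigma$. If $|a(1)-a(0)|\geqslant32\sigma$, continuity of $a$ supplies nine disjoint such slabs. The left-hand side of (17) would then be at least $27/4>6$. Hence $|a(1)-a(0)|<32\sigma$. Finally,

$$h\,|\langle\Lambda_h'(v+\xi)-\Lambda_h'(v),\eta\rangle|\leqslant h\int_0^1|\xi|_{z_s,h}|\eta|_{z_s,h}\,ds\leqslant\sigma.$$

Thus $|\langle A(v+\xi)-A(v),\eta\rangle|\leqslant33n\sigma$. The lemma is proved.

We return to the theorem and take

$$A(x)=(F*\omega_r)(x)+\frac{rx}{\sqrt{1+|x|^2}}.$$

The convolution is well defined, because a monotone map on $E^n$ is continuous almost everywhere. For small $r$, the map $A$ meets the requirements of the lemmas. Monotonicity gives $\langle F(x-z)-F(y),x-y\rangle\geqslant-2B\|z\|$. After decreasing $r$, we therefore have

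$$\langle A(x)-F(y),x-y\rangle\geqslant-\delta/4\quad\text{whenever }\|x-y\|\leqslant D.$$

Two applications of this inequality show that

$$d(v,\xi,\eta)\leqslant\langle A(v+\xi+\eta)-A(v-\eta),\eta\rangle+\delta/2\quad\text{for }\|\eta\|\leqslant D.\tag{18}$$

Choose $\alpha>0$ with $\alpha|v-w|^2\leqslant BD$ for all $v,w\in W$, and set

$$J=\left\lceil\log_2\frac{BD}\delta\right\rceil,\qquad h_j=\frac{2^j\delta}{66n},\qquad\Psi=32\sum_{j=0}^J2^j\delta\,\Lambda_{h_j}.\tag{19}$$

By (14), $mI\leqslant\Psi''\leqslant MI$ for some $m,M>0$. For $v,w\in W$, the same relations give

$$\Theta(w,v)\leqslant\langle\Psi'(w)-\Psi'(v),w-v\rangle\leqslant32\cdot66n\,(J+1)\cdot5BD.$$

This proves (7).

Let $\|\eta\|\leqslant D$. If both $|\xi|_{v,h_j}$ and $|\eta|_{v,h_j}$ are at most $1/4$, then (18) and Lemma 1.2, applied to the increments $\xi+\eta$ and $-\eta$, give

$$d(v,\xi,\eta)\leqslant33nh_j+\delta/2\leqslant2^j\delta.$$

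In all cases $d(v,\xi,\eta)\leqslant2BD\leqslant2^{J+1}\delta$. Consequently, whenever $d(v,\xi,\eta)>\delta$, there is an index $0\leqslant j\leqslant J$ with

$$2^j\delta<d(v,\xi,\eta)\leqslant2^{j+1}\delta,\qquad\max\{|\xi|_{v,h_j},|\eta|_{v,h_j}\}>\tfrac14.\tag{20}$$

The $j$th term of (19) alone contributes at least $2^{j+1}\delta$ to $\|\xi\|_{G(v)}^2+\|\eta\|_{G(v)}^2$. This proves (6). Q.E.D.

**2.** For smooth problems with exact data, the additive error can be removed, and the trajectory itself converges. The degree of smoothness affects the estimate only through a logarithm. We use a quadratic form $q_0$ with $\|x\|^2\leqslant q_0(x)\leqslant n\|x\|^2$, which exists by John's ellipsoid theorem.

**Theorem 1.2.** *Suppose that:*

1. *conditions 1 and 2 of Theorem 1.1 hold with $B>0$, and $\Phi_\delta=\Phi$;*
2. *for some $0<r\leqslant D/2$, a map satisfying (5) extends to a monotone $C^1$ map $F:U\to K$, where $U$ is the closed $r$-neighborhood of $W$ in the norm $\|\cdot\|$;*
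3. *$|\langle(F'(x)-F'(z))\xi,\eta\rangle|\leqslant(B/D)\|\xi\|\|\eta\|$ for all $\xi,\eta$ and all $x,z\in U$ with $\|x-z\|\leqslant r$.*

*Then there is a smooth Hessian metric with $mI\leqslant G\leqslant MI$ for some $m,M>0$, independent of $X,\varphi,v_0$, in which every trajectory of (2) with $\gamma=1/12$ converges to a solution of (1), and*

$$\mathcal E(\bar u(t))\leqslant\frac{CnBD}t\ln\frac Dr\quad\forall t>0.$$

**Proof.** Extend $F$ from $U$ to $E^n$ as before, and construct $\Psi$ with $\delta=Br^2/D$. Let $v\in W$, $\|\eta\|\leqslant D$, and $\ell=\max\{\|\xi\|,\|\eta\|\}$. We claim that

$$d(v,\xi,\eta)\leqslant\|\xi\|_{G(v)}^2+\|\eta\|_{G(v)}^2+2B\ell^2/D.\tag{21}$$

For $\ell\geqslant r$ this follows from (6). For $0<\ell<r$, put $\theta=\ell/r$. Then

$$d(v,\xi,\eta)-\theta^2d(v,\xi/\theta,\eta/\theta)=\int_0^1\big\langle\big(F'(v+s\xi)-F'(v+s\xi/\theta)\big)\xi,\eta\big\rangle\,ds\leqslant B\ell^2/D.$$

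Applying (6) to $\xi/\theta$ and $\eta/\theta$ proves (21).

Replace $\Psi$ by $\Psi+(B/D)q_0$. By (21), inequality (6) now holds for $v\in W$ without the term $\delta$, while $\Theta$ increases by at most $nBD$ on $W\times W$. Hence (9) holds with zero on the right, which gives the stated estimate. In particular, limit points of $\bar u(t)$ are solutions.

For any solution $w$ we have $f(w,u)\geqslant0$. Thus $\Theta(w,v(t))$ is nonincreasing and $\int_0^\infty S\,dt<\infty$. Choose $t_i\to\infty$ with $S(t_i)\to0$ and $v(t_i)\to v'$. By continuity, the predictor at $v'$ equals $v'$, so $v'$ solves (1). The nonincreasing function $\Theta(v',v(t))$ tends to zero along $t_i$. Strong convexity of $\Psi$ gives $v(t)\to v'$. Q.E.D.

**3.** The function (19) also works in discrete time. Consider the mirror-prox scheme [3] with $v_0\in X$:

$$\begin{cases}
u_k=\operatorname*{Argmin}\limits_{w\in X}\big\{\Theta(w,v_k)+\gamma(\Phi_\delta(v_k,w)+\varphi(w))\big\},\\[1mm]
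v_{k+1}=\operatorname*{Argmin}\limits_{w\in X}\big\{\Theta(w,v_k)+\gamma(\Phi_\delta(u_k,w)+\varphi(w))\big\}.
\end{cases}\tag{22}$$

**Theorem 1.3.** *Under the conditions of Theorem 1.1, the function (19) satisfies*

$$f(v,y)-f(v,u)-f(u,y)\leqslant12\big(\Theta(u,v)+\Theta(y,u)\big)+3\delta\quad\forall v,u,y\in X,\tag{23}$$

*and scheme (22) with $\gamma=1/12$ satisfies*

$$\mathcal E\left(\frac1N\sum_{k=0}^{N-1}u_k\right)\leqslant\frac{CnBD}N\ln\frac{BD}\delta+7\delta\quad\forall N\geqslant1.$$

For $\Phi(v,w)=\langle F(v),w\rangle$, inequality (23) is the relative Lipschitz condition of [5] with an additive error of the kind allowed in [6].

**Proof.** The right-hand side of (8) equals

$$d(u,y-u,y-u)+d(u,y-u,u-v)+d(u,v-u,v-u).$$

Suppose that one of these terms exceeds $\delta$. By (20), for some $j$ it is at most $2^{j+1}\delta$, and $|\zeta|_{u,h_j}>1/4$ for $\zeta=y-u$ or $\zeta=v-u$. By (15), the function $s\mapsto|\zeta|_{u+s\zeta,h_j}^{-1}$ is 1-Lipschitz. Hence $|\zeta|_{u+s\zeta,h_j}\geqslant1/5$ on $[0,1]$, and both Bregman distances of $\Lambda_{h_j}$ between $u$ and $u+\zeta$ are at least $1/50$. It follows that

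$$4\big(\Theta(u,v)+\Theta(y,u)\big)\geqslant\tfrac{128}{50}\,2^j\delta\geqslant2^{j+1}\delta.$$

Each of the three terms is thus at most $4(\Theta(u,v)+\Theta(y,u))+\delta$, which proves (23).

Now write $v=v_k$, $u=u_k$, $y=v_{k+1}$. The optimality conditions in (22) give

$$\gamma\big(f(u,y)-f(u,w)-2\delta\big)\leqslant\Theta(w,v)-\Theta(w,y)-\Theta(y,v),$$

$$\gamma\big(f(v,u)-f(v,y)-2\delta\big)\leqslant\Theta(y,v)-\Theta(y,u)-\Theta(u,v).$$

Their sum, together with (3) and (23), yields

$$f(w,u_k)\leqslant12\big(\Theta(w,v_k)-\Theta(w,v_{k+1})\big)+7\delta.$$

It remains to sum over $k$ and use (7). Q.E.D.

## 2. Lower Bound for the Predictive Continuous Proximal Method with an Arbitrary Hessian Metric

**1.** We now show that no Hessian metric improves the order obtained in Theorem 1.1 in the worst case. This remains true if only segments and affine functions are used in (1), and if the best of four natural outputs is taken.

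Let $\|\cdot\|$ be the maximum norm, $W=[-2,2]^n$, and $0<\delta\leqslant1/24$. Put

$$P=\max\{0,\|\cdot\|-1-\delta\}*\omega_\delta,\qquad\Phi(v,w)=\langle P'(v),w\rangle.\tag{24}$$

The function $P$ is smooth, convex, and 1-Lipschitz. Thus $\Phi$ satisfies conditions 1 and 2 of Theorem 1.1 with $B=1$ and $D=4$.

**Theorem 2.1.** *Suppose that:*

1. *$\Phi_\delta=\Phi$ is given by (24), and $\gamma>0$ is constant;*
2. *$G=\Psi''$ is positive definite, where $\Psi\in C^2(E^n)$;*
3. *for every segment $X\subset W$, every affine $\varphi$, and every trajectory of (2), there is a time $t\in(0,T]$ at which one of the points $v(t),u(t),\bar v(t),\bar u(t)$ has gap at most $\delta$.*

*Then*

$$T\geqslant\frac n{6\delta}\ln\frac1{8\delta}.$$

*If $G$ is constant, then $T\geqslant n/(48\delta^2)$.*

**Proof.** We use lines $a+s\tau$ of two kinds. In the first, $a$ is the midpoint of an edge of the cube $[-1,1]^n$ and $\tau=\pm e_i$ is parallel to that edge. In the second, $a=0$ and $\tau$ is a vertex of the cube. On every such line, (24) gives

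$$\langle P'(a+s\tau),\tau\rangle=\begin{cases}0,&|s|\leqslant1,\\1,&s\geqslant1+2\delta.\end{cases}$$

We identify points of the line with their coordinate $s$ and set $g(s)=\gamma/\langle G(a+s\tau)\tau,\tau\rangle$. We first prove that

$$g(s_0)<2(1+5\delta-s_0)\quad\text{for }-1\leqslant s_0\leqslant1-3\delta.\tag{25}$$

Take $X=[s_0,2]$, $\varphi(s)=-s/2$, and $v_0=s_0$. The predictor at $s_0$ is $u=\min\{2,s_0+g(s_0)/2\}$. If (25) fails, then $u\geqslant1+5\delta$. The function $\Phi(u,\cdot)+\varphi$ then has slope $1/2$, so the first minimizer in (2) is $s_0$. Hence $v(t)\equiv s_0$ is a trajectory, with constant predictor $u$. Testing the gap at $w=1$ and at $w=1+2\delta$, respectively, we obtain

$$\mathcal E(s_0)\geqslant\frac{1-s_0}2>\delta,\qquad\mathcal E(u)\geqslant\frac{u-1-2\delta}2>\delta.$$

This contradicts condition 3 and proves (25).

Write $\ell=\ln(1/(8\delta))$. By (25), on every line under consideration,

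$$\int_0^1\frac{ds}{g(s)}\geqslant\int_0^{1-3\delta}\frac{ds}{2(1+5\delta-s)}\geqslant\frac\ell2.$$

Using both orientations of an edge, we find

$$\partial_i\Psi(a+e_i)-\partial_i\Psi(a-e_i)\geqslant\gamma\ell.$$

We now average over the vertices, pairing the endpoints of the edges parallel to each $e_i$:

$$2^{-n}\sum_{\tau\in\{-1,1\}^n}\langle\Psi'(\tau)-\Psi'(0),\tau\rangle\geqslant\frac{n\gamma\ell}2.$$

Thus some vertex $\tau$ determines a diagonal on which

$$\int_0^1\frac{ds}{g(s)}\geqslant\frac{n\ell}2.\tag{26}$$

On this diagonal take $X=[-1,1]$, $\varphi(s)=3\delta s$, and $v_0=1$. Here $\mathcal E(s)=3\delta(s+1)$, and method (2) becomes

$$u=\dot s+s=\max\{-1,\,s-3\delta g(s)\}.$$

Therefore $0\leqslant-\dot s\leqslant3\delta g(s)$, and $s(t)>0$ as long as

$$t<\frac1{3\delta}\int_0^1\frac{ds}{g(s)}.\tag{27}$$

Inequality (25) for the opposite orientation gives $g(s)<2(2+5\delta)<5$ on $[0,1]$. Hence $u(t)>-15\delta>-2/3$ during the period (27). All four points in condition 3 then have coordinate greater than $-2/3$, so their gaps exceed $\delta$. The first assertion follows from (26) and (27).

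If $G$ is constant, (25) at $s_0=1-3\delta$ gives $G_{ii}\geqslant\gamma/(16\delta)$ for all $i$. The average of $\langle G\tau,\tau\rangle$ over the vertices equals $\operatorname{tr}G$, so $1/g\geqslant n/(16\delta)$ on some diagonal. Applying (27) to this diagonal gives $T\geqslant n/(48\delta^2)$. Q.E.D.

**2.** Fix a norm and $W,\Phi$ satisfying conditions 1 and 2 of Theorem 1.1 with $B,D>0$. For a given metric and constant step, consider the time after which $\mathcal E(\bar u(t))\leqslant\varepsilon BD$ holds for all $X$, all $\varphi$, and all trajectories of (2) with exact data. Take the infimum of this time over steps and continuous positive definite Hessian metrics, and then the supremum over norms and over $W,\Phi,B,D$. Denote the result by $T_{\rm var}(n,\varepsilon)$. Define $T_{\rm const}(n,\varepsilon)$ in the same way using constant metrics.

**Theorem 2.2.** *For all $n\geqslant1$ and $0<\varepsilon\leqslant1/96$, up to absolute constant factors,*

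$$T_{\rm var}(n,\varepsilon)\asymp\frac n\varepsilon\ln\frac1\varepsilon,\qquad T_{\rm const}(n,\varepsilon)\asymp\frac n{\varepsilon^2}.$$

**Proof.** Both lower bounds follow from Theorem 2.1 with $\delta=4\varepsilon$. The upper bound for $T_{\rm var}$ follows from Theorem 1.1 with $\delta=\varepsilon BD/12$.

For the latter $\delta$, the quadratic function $\Psi=B^2q_0/(2\delta)$ satisfies (6), because

$$d(v,\xi,\eta)\leqslant2B\|\eta\|\leqslant B^2q_0(\eta)/\delta+\delta.$$

For this function $\Theta\leqslant nB^2D^2/(2\delta)$ on $W\times W$. Integration of (9) gives the upper bound for $T_{\rm const}$. Q.E.D.
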